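# The Probability that the Dual Program for Convex Best $C^1$-spline Interpolation Is Well-posed

Claude

*Autonomous unpublished manuscript*

**Abstract:** Strictly convex data need not have a convex $C^1$ cubic spline interpolant, and when they have none, the dual program of the convex best interpolation problem is unbounded. We ask how often this happens. Suppose the $n$ slopes of the data are an ordered sample from a uniform distribution. We show that, on any grid, the dual program is well-posed and regular at its solution with probability exactly $f_{2n-2}/3^{n-2}$, where $f_m$ is the $m$th Fibonacci number. This follows from a three-term recurrence for the Laplace transform of the cone of solvable data. In the same model we find the distribution of the least number of additional knots, and of the least degree, that make convex interpolation possible. The least degree grows like $n^{1/4}$. The least number of additional knots for cubics is $(5/41+o(1))n$ almost surely, and this holds for ordered independent slopes with any fixed density.

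**Key Words.** Convex best interpolation, splines, well-posedness, regularity, random data, Fibonacci numbers, knot insertion.

**AMS Subject Classification.** 41A29, 65D07, 60D05, 90C25

## 1 Introduction

Consider a grid $\Delta: a=x_0<\dots<x_n=b$ with $n\ge2$, and values $y_0,\dots,y_n$. Put $N:=n-1$, $h_i:=x_i-x_{i-1}$ and $\tau_i:=(y_i-y_{i-1})/h_i$. Throughout, the data are strictly convex:

$$d_i:=12(\tau_{i+1}-\tau_i)>0,\qquad i=1,\dots,N. \tag{1}$$

With $\mathrm{Sp}(k,\Delta)$ denoting the $C^1$ splines on $\Delta$ of degree at most $k$, the convex best interpolation problem is

$$\min\ \|s''\|_2\quad\text{s.t.}\quad s\in \mathrm{Sp}(3,\Delta),\quad s\text{ is convex},\quad s(x_i)=y_i,\ \ i=0,\dots,n. \tag{2}$$

Burmeister, Hess and Schmidt [2] (see also [5]) solve it through the unconstrained dual program

$$\min_{p\in\Re^N}\ L(p):=\frac1{12}\big(\Phi(p)+d^Tp\big),\qquad \Phi(p):=\sum_{i=1}^n h_i\,q(p_i,p_{i-1}), \tag{3}$$

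where $p_0=p_n=0$ and $q$ is the convex $C^1$ function

$$q(u,v):=\begin{cases}u^2+uv+v^2& u\le0,\ v\le0\\ (\tfrac12u+v)^2& u\ge0,\ u+2v\le0\\ (u+\tfrac12v)^2& v\ge0,\ 2u+v\le0\\ 0& u+2v\ge0,\ 2u+v\ge0.\end{cases}$$

The minimizers of $L$ are the solutions of $F(p)=-d$, where $F:=\nabla\Phi$ is piecewise linear. Following Qi and Yang [12], we call (3) *well-posed* if it has a unique minimizer which is the limit of every minimizing sequence. We call $F$ *regular* at $p$ if all matrices in its B-differential at $p$ are nonsingular. Regularity at the solution gives local finite termination of Newton's method [11].

Qi and Yang gave sufficient conditions for regularity. They also proved that $L$ is coercive if

$$2d_{i-1}>d_i\quad(2\le i\le N)\qquad\text{or}\qquad 2d_{i+1}>d_i\quad(1\le i\le N-1), \tag{4}$$

and showed by examples that regularity and coerciveness can both fail. For one given data set, the feasibility of (2) is decided by the staircase algorithm of Schmidt and Hess [13] and Costantini and Morandi [4]. Infeasible strictly convex data can be handled by raising the degree [3, 8] or by adding knots, and one additional knot in every subinterval always suffices [9, 14].

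These results do not say whether failure is typical or exceptional, nor how much repair a typical data set needs. To our knowledge these questions have not been studied. We consider them mainly in the following model.

> **Uniform model.** The grid is arbitrary, and $\tau_1<\dots<\tau_n$ are the order statistics of $n$ independent uniform variables on an interval.

For fixed $y_0$, this is normalized Lebesgue measure on the polytope of all convex data with slopes in that interval. Our main result (Prop. 3.2) is that in this model

$$\mathbb P\{\text{(3) is well-posed and }F\text{ is regular at its solution}\}=\frac{f_{2n-2}}{3^{n-2}}, \tag{5}$$

where $f_1=f_2=1$ and $f_{m+1}=f_m+f_{m-1}$. The right side decays like $\lambda^n$, with $\lambda:=(3+\sqrt5)/6=0.8726\ldots$. By comparison, (4) holds with probability less than $7\cdot2^{-N}$, so it covers an exponentially small fraction of the well-posed data.

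Formula (5) is a special case of Prop. 3.1, which gives the Laplace transform of the cone of solvable data for splines of any degree $k\ge2$. Sec. 3 also determines how far solvable data lie from unsolvable data in the uniform model (Prop. 3.4). It further shows that the rate $\lambda$ is the same for every continuous positive slope density on a compact interval (Prop. 3.5).

Sec. 4 treats repair. In the uniform model we find the exact distribution of the least number of additional knots (Prop. 4.2) and of the least degree (Prop. 4.4). For ordered independent slopes with any fixed density, the least number of additional knots per subinterval tends to $5/41$ for cubics and to $3/11$ for quadratics (Prop. 4.3). The deterministic facts that we need are collected in Sec. 2.

Passing from uniform spacings to exponential variables is a standard device, used for example in broken stick problems [18]. Fibonacci numbers occur in some stick problems as factors of a product [16], for a different system of inequalities. The polynomial in Prop. 3.1 is known from Shearer's work on the local lemma [15]; see Example 3.3.

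## 2 Elementary results

This section reduces the interpolation problem to linear inequalities in $d$. Lem. 2.1 and Lem. 2.2 are essentially known, and Lem. 2.3 is routine convex analysis. We include proofs because the details are used later.

For $k\ge2$ let $m:=\lfloor k/2\rfloor$, let $\xi_k$ be the smallest zero of the Jacobi polynomial $P_m^{(k-2m,0)}(2t-1)$, and put $\kappa_k:=1/\xi_k$. Thus

$$\kappa_2=2,\qquad \kappa_3=3,\qquad \kappa_4=3+\sqrt3,\qquad \kappa_5=4+\sqrt6.$$

Part (i) of the next lemma goes back to Chebyshev; see [17, §7.72] and [6]. For part (ii) see [9, 14].

**Lemma 2.1** *Prescribe on $[x_{i-1},x_i]$ the end values $y_{i-1},y_i$ and the end slopes $\tau_i-\alpha$, $\tau_i+\beta$.*

*(i) A convex polynomial of degree at most $k$ matches these data if and only if $0\le\alpha\le r\beta$ and $0\le\beta\le r\alpha$, where $r=\kappa_k-1$.*

*(ii) If $\alpha,\beta>0$, a convex $C^1$ quadratic spline with one interior knot matches them.*

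**Proof.** With $w(t):=h_is''(x_{i-1}+h_it)$, the conditions read
$$\alpha=\int_0^1(1-t)w\,dt,\qquad \beta=\int_0^1tw\,dt,\qquad w\ge0.$$
So for $w\ne0$, the number $\beta/(\alpha+\beta)$ is the centroid of $w$.

(i) Take the Gauss rule on $[0,1]$ with $m$ nodes if $k=2m$, and the Radau rule with $m$ interior nodes and the node $1$ if $k=2m+1$. The rule has positive weights and is exact in degree $k-1$. Its interior nodes are the zeros $\xi_k=t_1<\dots<t_m$ of the Jacobi polynomial above. Hence every nonzero $w\ge0$ of degree at most $k-2$ has centroid at least $\xi_k$, with equality for $w=(1-t)^{k-2m}\prod_{j=2}^m(t-t_j)^2$. By symmetry and convexity the centroids fill $[\xi_k,1-\xi_k]$, which is the assertion.

(ii) Let $c:=\beta/(\alpha+\beta)$. The indicator functions of $(0,c)$ and $(c,1)$ have centroids on opposite sides of $c$. A suitable positive combination of them serves as $w$. □

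For $r\ge1$, let $C_N(r)$ be the cone of all $d\in\Re^N$ for which the system

$$d_j=\beta_j+\alpha_{j+1}\quad(1\le j\le N),\qquad 0\le\alpha_i\le r\beta_i,\quad 0\le\beta_i\le r\alpha_i\quad(1\le i\le n) \tag{6}$$

has a solution. The equations say that the slopes agree at the interior nodes; the factor 12 in (1) does not matter in a cone. By Lem. 2.1, *the data have a convex interpolant in $\mathrm{Sp}(k,\Delta)$ if and only if $d\in C_N(\kappa_k-1)$.* This condition does not involve the grid.

For $d>0$ define

$$\rho(d):=\max_{\substack{1\le s<t\le N\\ t-s\text{ even}}}\ \frac{d_{s+1}+d_{s+3}+\dots+d_{t-1}}{d_s+d_{s+2}+\dots+d_t}, \tag{7}$$

with $\rho(d):=0$ if $N\le2$. The staircase recursion of [4, 13] is

$$l_1:=0,\quad u_1:=+\infty,\qquad l_{j+1}:=\frac{(d_j-u_j)^+}{r},\quad u_{j+1}:=r(d_j-l_j), \tag{8}$$

where $x^+:=\max(0,x)$.

**Lemma 2.2** *For $d>0$ and $r\ge1$ the following are equivalent: (a) $d\in C_N(r)$; (b) $d_j\ge l_j$ for $j=1,\dots,N$; (c) $\rho(d)\le r$. Moreover, if $d_i\ge l_i$ for all $i<j$, then $l_j\le u_j$.*

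**Proof.** Suppose $d_i\ge l_i$ for $i<j$. We claim that the values of $\beta_j$ permitted by the first $j-1$ equations of (6) and by the inequalities with $i\le j$ form the nonempty interval $[l_j,u_j]$. For $j=1$ this is $[0,\infty)$, as required.

Given the claim for $j$, the $j$th equation has a solution $\alpha_{j+1}\ge0$ exactly when $d_j\ge l_j$. In that case $\alpha_{j+1}$ ranges over $[(d_j-u_j)^+,d_j-l_j]$, so $\beta_{j+1}$ ranges over $[l_{j+1},u_{j+1}]$. This proves the claim, the last assertion, and the equivalence of (a) and (b).

Eliminating $u_j$ from (8) gives $l_1=l_2=0$ and

$$l_{j+1}=\big(d_j/r-(d_{j-1}-l_{j-1})\big)^+,\qquad j\ge2. \tag{9}$$

Hence $l_t$ is the maximum of $0$ and the numbers
$$(d_{s+1}+d_{s+3}+\dots+d_{t-1})/r-(d_s+d_{s+2}+\dots+d_{t-2})$$
with $s<t$ and $t-s$ even. So (b) and (c) are equivalent. □

We call a positive vector of any length *admissible* if $\rho\le r$, the value of $r$ being clear from the context. By (7), every block of consecutive entries of an admissible vector is admissible.

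**Lemma 2.3** *Let $d>0$. If $\rho(d)>2$, then (2) is infeasible and $L$ is unbounded below. If $\rho(d)<2$, then (2) is feasible and $L$ is coercive. Furthermore, there is a finite union $H$ of hyperplanes, depending only on the grid, with the following property. If $\rho(d)<2$ and $d\notin H$, then (3) is well-posed, and near its solution $F$ is linear with a positive definite matrix.*

**Proof.** The statements on feasibility follow from Lem. 2.2. The function $\Phi$ is nonnegative and positively homogeneous of degree two, and its zero set is
$$R:=\{p\mid p_i+2p_{i-1}\ge0,\ 2p_i+p_{i-1}\ge0,\ i=1,\dots,n\}.$$
If (6) holds with $r=2$, then $d^Tp=\sum_{i=1}^n(\alpha_ip_{i-1}+\beta_ip_i)$. Each pair $(\alpha_i,\beta_i)$ ranges over the cone generated by $(1,2)$ and $(2,1)$. Thus $R$ is the dual of the closed cone $C_N(2)$.

If $\rho(d)>2$, some $p\in R$ has $d^Tp<0$, and $L(tp)\to-\infty$ as $t\to\infty$. If $\rho(d)<2$, then $d$ is interior to $C_N(2)$, so $d^Tp>0$ on $R\setminus\{0\}$. By compactness, $\max\{\Phi(p),d^Tp\}\ge c>0$ on the unit sphere. For $\|p\|=1$ and $t\ge0$ we get $12L(tp)\ge\min\{ct^2-t\|d\|,\ ct\}$, so $L$ is coercive.

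The hyperplanes $p_i=0$ $(1\le i\le N)$, $p_i+2p_{i-1}=0$ and $2p_i+p_{i-1}=0$ $(1\le i\le n)$ cut $\Re^N$ into finitely many open cones. On the closure of each, $F$ is linear with a positive semidefinite matrix. The images under $-F$ of these hyperplanes, and of the cones with a singular matrix, lie in a finite union $H$ of hyperplanes.

Let $\rho(d)<2$ and $d\notin H$. A minimizer $\bar p$ exists by coerciveness. Since $-F(\bar p)=d$, it lies in an open cone whose matrix is positive definite. So $\bar p$ is an isolated minimizer, and it is unique by convexity. Minimizing sequences are bounded, and hence converge to $\bar p$. □

Consequently, *if $d$ has a probability density, then feasibility of (2), coerciveness of $L$, well-posedness of (3), and the existence of a solution at which $F$ is regular all coincide almost surely with the event $\rho(d)\le2$.*

## 3 Well-posedness

The main result of this section allows each $d_j$ its own exponential distribution. We will need this generality in Sec. 4.

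**Proposition 3.1** *Let $r\ge1$, and let $d_1,d_2,\dots$ be independent exponential variables with rates $\theta_1,\theta_2,\dots$. Let $A_j$ be the event $(d_1,\dots,d_j)\in C_j(r)$, and put $P_j:=\mathbb P(A_j)$.*

*(i) We have $P_1=P_2=1$ and, for $j\ge2$,*

$$P_{j+1}=P_j-\omega_jP_{j-1},\qquad \omega_j:=\frac{\theta_{j-1}}{\theta_{j-1}+r\theta_j}\cdot\frac{\theta_{j+1}}{\theta_{j+1}+r\theta_j}. \tag{10}$$

*Equivalently,*

$$\int_{C_N(r)}e^{-\theta^Tx}\,dx=\frac1{\theta_1\cdots\theta_N}\sum_S(-1)^{|S|}\prod_{j\in S}\omega_j, \tag{11}$$

*where $S$ runs over the subsets of $\{2,\dots,N-1\}$ containing no two consecutive integers.*

*(ii) For $j\ge2$, conditionally on $A_j\setminus A_{j+1}$, the variables $d_{j+1},d_{j+2},d_{j+3},\dots$ are independent and exponential, with rates $\theta_{j+1}+r\theta_j,\ \theta_{j+2},\ \theta_{j+3},\dots$.*

**Proof.** Put $\sigma_j:=d_j-l_j$. By Lem. 2.2, $A_j=\{\sigma_1\ge0,\dots,\sigma_j\ge0\}$. Since $l_1=l_2=0$, we have $P_1=P_2=1$. Let $A_0$ be the sure event.

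The number $l_j$ is nonnegative and depends only on $d_1,\dots,d_{j-1}$. So for $x\ge0$,
$$\mathbb P(A_j,\ \sigma_j>x)=\mathbb E\big[e^{-\theta_jl_j};A_{j-1}\big]\,e^{-\theta_jx}.$$
Thus, *conditionally on $A_j$, the slack $\sigma_j$ is exponential with rate $\theta_j$.* It is also conditionally independent of $d_{j+1},d_{j+2},\dots$, since $A_j$ and $\sigma_j$ depend only on $d_1,\dots,d_j$.

Next we show that, for $j\ge2$,

$$A_j\setminus A_{j+1}=A_{j-1}\cap\{d_j>r(\sigma_{j-1}+d_{j+1})\}. \tag{12}$$

By (9) and $d_{j+1}>0$, the inequality in braces is equivalent to $\sigma_{j+1}<0$. This gives the inclusion from left to right. Conversely, on the right-hand event we have $d_j>r\sigma_{j-1}=u_j\ge l_j$ by Lem. 2.2. So $A_j$ holds automatically, and (12) follows.

Now let $\psi$ be a bounded measurable function of $d_{j+1},d_{j+2},\dots$. In (12) we integrate first over $d_j$ and then over $\sigma_{j-1}$:

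$$\mathbb E[\psi;A_j\setminus A_{j+1}]=\mathbb E\big[\psi\,e^{-r\theta_j(\sigma_{j-1}+d_{j+1})};A_{j-1}\big]
=P_{j-1}\,\frac{\theta_{j-1}}{\theta_{j-1}+r\theta_j}\,\mathbb E\big[\psi\,e^{-r\theta_jd_{j+1}}\big].$$

Taking $\psi=1$ gives (10), and general $\psi$ gives (ii). The sum in (11) has the same initial values and the same recurrence as $P_N$, as one sees by separating the sets that contain $N-1$. □

In the uniform model, $d$ is a positive random multiple of a vector of independent standard exponential variables. Since $\rho$ is invariant under scaling, we may take all $\theta_j=1$. Then $\omega_j=\kappa^{-2}$ with $\kappa:=r+1$, and the solution of (10) is

$$\pi_N(\kappa):=\frac{U_{N-1}(\kappa/2)}{\kappa^{N-1}},$$

where $U_{N-1}$ is the Chebyshev polynomial of the second kind. For $\kappa>2$ this equals

$$\pi_N(\kappa)=\frac{\lambda_+^N-\lambda_-^N}{\lambda_+-\lambda_-},\qquad \lambda_\pm=\lambda_\pm(\kappa):=\frac{1\pm\sqrt{1-4/\kappa^2}}2. \tag{13}$$

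**Proposition 3.2** *In the uniform model, $\mathbb P\{\rho(d)\le r\}=\pi_N(r+1)$ for all $r\ge1$. A convex interpolant exists in $\mathrm{Sp}(k,\Delta)$, $k\ge2$, with probability $\pi_N(\kappa_k)$. The program (3) is well-posed, with $F$ regular at its solution, with probability*

$$\pi_N(3)=\frac{f_{2N}}{3^{N-1}}\sim\frac3{\sqrt5}\Big(\frac{3+\sqrt5}6\Big)^N.$$

**Proof.** The first two statements follow from Prop. 3.1, Lem. 2.1 and Lem. 2.2. For the third, use Lem. 2.3. The numbers $3^{N-1}\pi_N(3)$ start with $1,3$ and satisfy $c_{N+1}=3c_N-c_{N-1}$, as do the numbers $f_{2N}$. The asymptotic formula comes from (13). □

For quadratic splines the probability is $\pi_N(2)=N/2^{N-1}$. Some values for cubics are as follows.

| $n$ | 4 | 5 | 6 | 10 | 20 | 50 | 100 |
|---|---|---|---|---|---|---|---|
| $\pi_{n-1}(3)$ | $8/9$ | $7/9$ | $55/81$ | $0.394$ | $0.101$ | $0.0017$ | $1.9\cdot10^{-6}$ |

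We can now compare with the sufficient condition (4). Its first alternative describes the interior of the simplicial cone generated by the vectors $(1,2,\dots,2^{j-1},0,\dots,0)$, $j=1,\dots,N$. Their determinant is $\prod_j2^{j-1}$ and their coordinate sums are $2^j-1$. So this alternative has probability
$$\prod_{j=1}^N\frac{2^{j-1}}{2^j-1}<3.5\cdot2^{-N}.$$
The second alternative has the same probability by symmetry. Since $\pi_N(3)\ge\lambda^N$, condition (4) holds for a fraction at most $7\cdot(0.573)^N$ of the well-posed data.

The number $\omega_j$ is the probability of the three-term violation $B_j:=\{d_j>r(d_{j-1}+d_{j+1})\}$, and adjacent events $B_j,B_{j+1}$ are disjoint. The sum in (11) is therefore what inclusion–exclusion would give if the $B_j$ were the only obstructions and nonadjacent ones were independent. That is Shearer's extremal situation [15]. The following example shows that neither assumption holds here, although the two errors cancel.

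**Example 3.3** *Let $N=5$, $r=2$ and all $\theta_j=1$. Each of $B_2,B_3,B_4$ has probability $1/9$. The events $B_2$ and $B_4$ share $d_3$, and $\mathbb P(B_2\cap B_4)=\frac13\cdot\frac15\cdot\frac13=\frac1{45}$ rather than $\frac1{81}$. So all three-term tests are passed with probability $31/45$. The remaining obstruction $d_2+d_4>2(d_1+d_3+d_5)$ removes a further $4/405$, which leaves $55/81=1-\frac39+\frac1{81}$.*

Because Prop. 3.2 holds for every real $r\ge1$, it also measures the robustness of solvable data. For $\rho(d)\le2$, let $\varepsilon(d)$ be the supremum of all $\varepsilon\in[0,1)$ such that (2) stays feasible for every $d'$ with $|d_i'-d_i|\le\varepsilon d_i$, $i=1,\dots,N$.

**Proposition 3.4** *In the uniform model, for $0\le\varepsilon\le1/3$,*

$$\mathbb P\{\varepsilon(d)\ge\varepsilon\mid \text{(2) is feasible}\}=\pi_N\Big(\frac{3-\varepsilon}{1+\varepsilon}\Big)\Big/\pi_N(3).$$

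*Conditionally on feasibility, $n\,\varepsilon(d)$ converges in distribution to an exponential variable with rate $4/\sqrt5-4/3=0.4555\ldots$.*

**Proof.** In each quotient in (7), the numerator and the denominator involve different entries. So the largest value of $\rho(d')$ under the allowed perturbations is $\rho(d)(1+\varepsilon)/(1-\varepsilon)$. Hence $\varepsilon(d)\ge\varepsilon$ if and only if $\rho(d)\le2(1-\varepsilon)/(1+\varepsilon)$. This bound is at least $1$, and Prop. 3.2 gives the formula.

For $\varepsilon=t/n$, the argument of $\pi_N$ is $3-4t/n+O(n^{-2})$. By (13) the quotient tends to $\exp(-4t\,(\log\lambda_+)'(3))$, and $(\log\lambda_+)'(3)=1/\sqrt5-1/3$. □

The exponential rate in Prop. 3.2 is not special to uniform slopes.

**Proposition 3.5** *Let the slopes be the order statistics of $n$ independent variables whose density $g$ is continuous and positive on a compact interval and zero outside it. Then, on any grids,*
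$$\lim_{n\to\infty}\ \mathbb P\{\text{(3) is well-posed}\}^{1/n}=\lambda=\frac{3+\sqrt5}6.$$

**Proof.** By Lem. 2.3 the probability in question is $\mathbb P\{\rho(d)\le2\}$.

*Upper bound.* Fix $\delta>0$ and divide the interval into $M$ cells, on each of which $\max g\le(1+\delta)\min g$. Condition on the numbers $n_1,\dots,n_M$ of sample points in the cells. The points are then independent, and within each cell their density is at most $1+\delta$ times the uniform one. If $d$ is admissible, so is the vector of gaps within each cell. By Prop. 3.2 the conditional probability of this is at most
$$\prod_{i=1}^M c\,(1+\delta)^{n_i}\lambda^{n_i}=c^M\big((1+\delta)\lambda\big)^n,$$
with an absolute constant $c$. Let $n\to\infty$ and then $\delta\to0$.

*Lower bound.* Fix $r\in(1,2)$. Write $\pi_j:=\pi_j(r+1)$ for $j\ge1$, and $\pi_0:=1$. Let $E_0,\dots,E_n$ be independent standard exponential variables, and put
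$$V_i:=\frac{E_0+\dots+E_{i-1}}{E_0+\dots+E_n}.$$
The $V_i$ are uniform order statistics on $[0,1]$. We may therefore take $\tau_i=\Psi(V_i)$, where $\Psi$ is the inverse distribution function of $g$. Its derivative is continuous and positive on $[0,1]$.

Let $A:=\{\rho(E_1,\dots,E_N)\le r\}$. On $A$, the blocks to the left and right of $E_j$ are admissible. Hence, by (13),
$$\mathbb P(A,\ E_j>\sqrt n)\le e^{-\sqrt n}\,\pi_{j-1}\pi_{N-j}=O(e^{-\sqrt n})\,\pi_N,$$
uniformly in $j$. The sum $E_1+\dots+E_N$ is independent of $A$, because $A$ depends only on the direction of $(E_1,\dots,E_N)$. This sum exceeds $n/2$ with probability tending to one. So with probability $(1-o(1))\pi_N$, the event $A$ holds and all gaps $V_{j+1}-V_j$ are at most $2/\sqrt n$.

On this event, take a solution of (6) for these gaps and put $m_j:=V_j+\beta_j\in[V_j,V_{j+1}]$. Define
$$\tilde\beta_j:=\Psi(m_j)-\Psi(V_j),\qquad \tilde\alpha_{j+1}:=\Psi(V_{j+1})-\Psi(m_j),\qquad j=1,\dots,N,$$
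and $\tilde\alpha_1:=\tilde\beta_1$, $\tilde\beta_n:=\tilde\alpha_n$. For $2\le i\le N$, the numbers $\tilde\alpha_i,\tilde\beta_i$ arise from $\alpha_i,\beta_i$ by multiplication by values of $\Psi'$ at two points at most $4/\sqrt n$ apart. For large $n$ the quotient of two such values is at most $2/r$, so $d\in C_N(2)$. The lower limit is therefore at least $\lambda_+(r+1)$. Let $r\uparrow2$. □

## 4 Additional knots and higher degree

Fix a degree $k\ge2$, and put $\kappa:=\kappa_k$ and $r:=\kappa-1$. Let $K$ be the least number of knots that must be added to $\Delta$ so that a convex $C^1$ interpolating spline of degree at most $k$ exists. The new knots may be placed anywhere, and no values are prescribed at them.

**Lemma 4.1** *Suppose that no quotient in (7) equals $r$. Then $K+1$ is the least number of admissible blocks of consecutive entries into which $d$ can be cut. This number is attained by working from left to right and always taking the longest admissible block.*

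**Proof.** Given a convex interpolant with additional knots, cut $d$ between $d_{i-1}$ and $d_i$ whenever $(x_{i-1},x_i)$, $2\le i\le N$, contains such a knot. Let $d_s,\dots,d_t$ be a resulting block. The slopes of the interpolant give numbers $\alpha_i,\beta_i\ge0$ that satisfy the equations in (6). By Lem. 2.1(i) they satisfy the inequalities for $s<i\le t$. After replacing $\alpha_s$ by $\beta_s$ and $\beta_{t+1}$ by $\alpha_{t+1}$, we have a solution of (6) for the block. So $d$ is cut into at most $K+1$ admissible blocks.

Conversely, let $d$ be cut into admissible blocks. Each has $\rho<r$, so it stays admissible when a small $2\delta>0$ is subtracted from all its entries. Solving (6) for the reduced block and adding $\delta$ to every unknown gives a strictly positive solution for the block itself. These solutions determine slopes at all nodes. On a subinterval at a cut, $\alpha_i>0$ comes from the left block and $\beta_i>0$ from the right block, so one knot suffices by Lem. 2.1(ii). On all other subintervals Lem. 2.1(i) applies.

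Finally, sub-blocks of admissible blocks are admissible. By induction, the $m$th greedy block ends no earlier than the $m$th block of any other admissible partition. □

The hypothesis of Lem. 4.1 holds almost surely in all our models. Put

$$\omega:=\frac1{\kappa^2},\qquad\gamma:=\frac1{2\kappa-1},\qquad\eta:=\gamma-\omega,\qquad \mu:=\frac{1-\eta}{\omega}=1+\frac{2\kappa^2(\kappa-1)}{2\kappa-1}.$$

Thus $\mu=11/3$ for quadratics and $\mu=41/5$ for cubics.

**Proposition 4.2** *Let $K_N$ be the value of $K$ in the uniform model with $n=N+1$. Then*

$$\sum_{N\ge1}\mathbb E\big[t^{K_N}\big]z^N=\frac{z(1-t\eta z^2)}{1-z+\omega z^2-tz^2(\gamma-\eta z)}, \tag{14}$$

*and $\mathbb EK_N/N\to1/\mu$. For cubics, the right side of (14) is*
$$\frac{z(45-4tz^2)}{45-45z+(5-9t)z^2+4tz^3},$$
*and $(K_N-5N/41)/\sqrt N$ converges in distribution to a centered normal variable with variance $6570/41^3$.*

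**Proof.** Cut an infinite sequence of independent standard exponential variables greedily, and let $\Lambda_0,\Lambda_1,\dots$ be the block lengths. By Lem. 4.1, $K_N$ is distributed as the number of $m\ge1$ with $\Lambda_0+\dots+\Lambda_{m-1}<N$.

A block has length $j\ge2$ exactly when the event $A_j\setminus A_{j+1}$ occurs for the sequence starting at that block. Suppose this sequence has rates $(1,1,1,\dots)$ or $(\kappa,1,1,\dots)$. In both cases $P_j\to0$, so the block is finite. Also $\theta_j=\theta_{j+1}=1$, so by Prop. 3.1(ii) the sequence remaining after the block has rates $(\kappa,1,1,\dots)$, whatever the value of $j$. By induction the $\Lambda_m$ are independent, and $\Lambda_1,\Lambda_2,\dots$ are identically distributed.

Let $D(z):=1-z+\omega z^2$. For the first block, (10) gives
$$\sum_{j\ge1}\mathbb P(\Lambda_0\ge j)z^j=\frac z{D(z)},\qquad \varphi_0(z):=\mathbb Ez^{\Lambda_0}=\frac{\omega z^2}{D(z)}.$$
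For the later blocks, (10) holds with $\omega_2=\frac{\kappa}{\kappa+r}\cdot\frac1\kappa=\gamma$ and $\omega_j=\omega$ for $j\ge3$. Hence
$$Q(z):=\sum_{j\ge1}\mathbb P(\Lambda_1\ge j)z^j=\frac{z(1-\eta z^2)}{D(z)},$$
$$\varphi(z):=\mathbb Ez^{\Lambda_1}=1-\frac{1-z}{z}\,Q(z)=\frac{z^2(\gamma-\eta z)}{D(z)}.$$

The generating function of $\mathbb P(K_N=m)$ is $z/D$ for $m=0$ and $\varphi_0\varphi^{m-1}Q$ for $m\ge1$. With $D_t:=D-tz^2(\gamma-\eta z)$, the left side of (14) therefore equals
$$\frac zD+\frac{t\varphi_0Q}{1-t\varphi}=\frac{z\,\big[D_t+t\omega z^2(1-\eta z^2)\big]}{D\,D_t}.$$
The bracket equals $(1-t\eta z^2)D$, which proves (14).

We have $\mathbb E\Lambda_1=Q(1)=\mu$. For $\kappa=3$ we also have $\mathbb E[\Lambda_1(\Lambda_1+1)]/2=Q'(1)=64$, so $\operatorname{Var}\Lambda_1=1314/25$. The remaining claims are the renewal theorem and the central limit theorem for renewal counts [7, Ch. XIII]; the first block has finite mean and does not affect the limits. The limiting variance is $\operatorname{Var}\Lambda_1/\mu^3=6570/41^3$. □

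The constant $1/\mu$ does not depend on the distribution of the slopes.

**Proposition 4.3** *Let $X_1,X_2,\dots$ be independent with a common density $g$ on $\Re$. For each $n$, take any grid and let the slopes be the order statistics of $X_1,\dots,X_n$. Then $K/n\to1/\mu$ almost surely. The limit is $5/41$ for cubics and $3/11$ for quadratics.*

**Proof.** For a finite set $X\subset\Re$, let $K(X)$ be the least number of points that must be marked so that every run of consecutive points with no marked interior point has an admissible vector of gaps. Marking $\tau_i$ corresponds to cutting between $d_{i-1}$ and $d_i$. So by Lem. 4.1, $K=K(\{X_1,\dots,X_n\})$ almost surely. We use two properties of this function.

(a) *Inserting or deleting one point changes $K(X)$ by at most 2.* Keep the old marks and also mark the neighbors of that point. Every relevant run is then either a relevant run of the old set or has at most two gaps.

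(b) *If $\max X<\min Y$, then $0\le K(X\cup Y)-K(X)-K(Y)\le2$.* For the first inequality, restrict the marks to $X$ and to $Y$. For the second, also mark $\max X$ and $\min Y$.

Suppose first that $g$ is a step function with $M$ steps. Given the number of points in each step, those points are independent and uniform there. By (b) and Prop. 4.2, $\mathbb EK=n/\mu+o(n)$.

For general $g$ and $\delta>0$, choose a step density $\tilde g$ with $\|g-\tilde g\|_1\le\delta$. Couple the two samples so that corresponding points differ with probability at most $\delta$. By (a), replacing one point changes $K$ by at most 4, so the two expectations differ by at most $4\delta n$. Hence $\mathbb EK/n\to1/\mu$ for every $g$.

The same bound on replacements and McDiarmid's inequality [10] give
$$\mathbb P\{|K-\mathbb EK|\ge x\}\le2e^{-x^2/(8n)}.$$
The Borel–Cantelli lemma finishes the proof. □

The last inequality also shows that, for every fixed slope density, (2) is feasible with exponentially small probability.

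Prop. 4.3 covers random grids as well, since $K$ depends only on the slopes and not on their scale. For example, choose the data points uniformly among all increasing convex polygonal lines with $n$ edges from $(0,0)$ to $(1,1)$, as in [1]. The horizontal and vertical increments are two independent sets of uniform spacings, paired and then sorted by slope. Up to a common factor, the slopes are thus ordered independent quotients of exponential variables. So $K/n\to5/41$ for cubics in this model too.

We now keep the knots fixed and raise the degree.

**Proposition 4.4** *Let $k^*$ be the least $k\ge2$ for which $\mathrm{Sp}(k,\Delta)$ contains a convex interpolant. In the uniform model, $\mathbb P\{k^*\le k\}=\pi_N(\kappa_k)$ for $k\ge2$, and*

$$\lim_{n\to\infty}\mathbb P\{k^*\le x\,j_0\,n^{1/4}\}=e^{-1/x^4},\qquad x>0,$$

*where $j_0=2.4048\ldots$ is the first positive zero of the Bessel function $J_0$.*

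**Proof.** The spaces $\mathrm{Sp}(k,\Delta)$ increase with $k$, so the first statement is contained in Prop. 3.2.

Write the largest zero of $P_m^{(0,\nu)}$, for fixed $\nu\in\{0,1\}$, as $\cos\vartheta_m$. Then $m\vartheta_m\to j_0$ by [17, Thm. 8.1.2]. Since $P_m^{(\nu,0)}(x)=(-1)^mP_m^{(0,\nu)}(-x)$, we get $\xi_k=(1-\cos\vartheta_m)/2\sim j_0^2/k^2$.

For $k=\lfloor xj_0n^{1/4}\rfloor$ this gives $\kappa_k^2\sim x^4n$. As $\kappa\to\infty$, we have $\lambda_+=1-\kappa^{-2}+O(\kappa^{-4})$ and $\lambda_-\to0$. Now (13) yields $\pi_N(\kappa_k)\to e^{-1/x^4}$. □

We end with two remarks.

(i) Convexity is often enforced by requiring a convex Bernstein–Bézier control polygon on each subinterval, as in the constructions of [3, 8]. The function $w$ in Lem. 2.1 is then a nonnegative combination of Bernstein polynomials of degree $k-2$, whose centroids are $1/k,\dots,(k-1)/k$. This replaces $\kappa_k$ by $k$. By (13), in the uniform model the least degree under this requirement is at most $x\sqrt n$ with limiting probability $e^{-1/x^2}$. So the control polygon condition raises the necessary degree from order $n^{1/4}$ to order $n^{1/2}$.

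(ii) Our results concern data with random slopes. They do not describe samples of a fixed smooth function on fine regular grids. For random slopes with a density, Lem. 2.3 shows that Newton's method almost surely terminates in one step from all points near the solution whenever (2) is feasible. The obstacle for such data is therefore infeasibility, and Lem. 4.1 removes it with the fewest possible knots.
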